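# A Direct Proof of the Upper Bounds for RKHS Approximation by Bessel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Sheng and Wang bounded the distance from a function to a ball of a reproducing kernel Hilbert space (RKHS) by a semigroup modulus of smoothness, for kernels built from Fourier–Bessel series and from the Fourier–Bessel transform. Their proof passes through a spectral truncation, a $K$-functional and a strong converse inequality of Ditzian and Ivanov. Here all three steps are removed. The smoothed function that occurs in the definition of the modulus already lies in the ball, because $ue^{-u}\le 1/e$. This proves both bounds for every radius, with the best possible constant $1$ and under weaker hypotheses on the kernel.

**Keywords:** Fourier–Bessel series; Fourier–Bessel transform; reproducing kernel Hilbert space; Jackson inequality; modulus of smoothness; $K$-functional

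## 1. Introduction

The approximation error of a kernel learning method measures how close a target function is to the functions of bounded RKHS norm [1,2]. For an RKHS $\mathcal H$ contained in an $L^2$ space, the quantity to be estimated is

$$
I(f,\gamma)=\inf\{\|f-g\|:\ g\in\mathcal H,\ \|g\|_{\mathcal H}\le\gamma\},\qquad \gamma>0. \tag{1}
$$

Smale and Zhou [2] described its polynomial decay by interpolation spaces. Further estimates are due to Sun [3] and Zhou [4]. Sheng and Wang [5] related the associated $K$-functional to moduli of smoothness on the sphere and the ball; see also [6].

Let $L_K$ be the integral operator of the kernel, and put $T(t)=\exp(-tL_K^{-1/2})$ and $\omega(f,t)=\|f-T(t)f\|$. The main result of Tian, Sheng and Wang [7, Theorems 1 and 2] is the Jackson inequality

$$
I(f,\gamma)\le C\,\omega\Big(f,\frac{\|f\|}{\gamma}\Big),\qquad \gamma\to+\infty, \tag{2}
$$

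for two families of Bessel kernels, with an unspecified constant $C$. They truncate the spectrum of $f$ and bound the truncation error by a $K$-functional. They then bound the $K$-functional by $\omega$, using the theorem of Ditzian and Ivanov on holomorphic semigroups [8, Theorem 5.1].

The proof given here is to take $g=T(t)f$ in (1). Its error is $\omega(f,t)$ by definition, and it is admissible for all $t\ge\|f\|/(e\gamma)$ because

$$
\|T(t)f\|_{\mathcal H}\le\frac{\|f\|}{et}. \tag{3}
$$

Estimate (3) is not new. It is the Hilbert space form of the classical smoothing estimate for holomorphic semigroups (see [9]). With $1$ in place of $1/e$, it appears in [7, (50) and (54)], where it serves to verify a hypothesis of the Ditzian–Ivanov theorem. Approximating from a ball by means of a linear spectral operator is also an established idea; see [2] and [10, Section 6]. The contribution of this note is the observation that (3) alone gives (2).

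Section 2 fixes the notation. Sections 3 and 4 state the results for series and for transforms, and Section 5 proves them. Section 6 compares the two proofs and treats sharpness and moduli of higher order. Appendix A shows that requiring the approximants to be smooth changes nothing.

## 2. Preliminaries

All functions are real valued, and $\alpha>-\frac12$. Let $J_\alpha$ be the Bessel function of the first kind, with positive zeros $\lambda_1<\lambda_2<\cdots$, and put

$$
j_\alpha(x)=2^\alpha\Gamma(\alpha+1)\,x^{-\alpha}J_\alpha(x).
$$

The symbol $\|\cdot\|$ denotes the norm of the $L^2$ space under discussion. The classical facts (4) and (6) below are needed already to formulate the problem.

Let $L^2_\alpha=L^2([0,1],x^{2\alpha+1}dx)$. The functions $\varphi_i=j_\alpha(\lambda_i\,\cdot)/\|j_\alpha(\lambda_i\,\cdot)\|$ form an orthonormal basis of this space (see [11]). Thus, with $a_i(f)=\langle f,\varphi_i\rangle$,

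$$
\|f\|^2=\sum_{i\ge1}a_i(f)^2. \tag{4}
$$

For any sequence $h=(h_i)$ of positive numbers, define

$$
\mathcal H_h=\Big\{g\in L^2_\alpha:\ \|g\|_h^2:=\sum_{i\ge1}\frac{a_i(g)^2}{h_i}<\infty\Big\}. \tag{5}
$$

When $\sum_i h_i\varphi_i(x)\varphi_i(y)$ converges uniformly, this is the RKHS of that kernel, denoted by $\mathcal H_{K^{(\alpha)}}$ in [7]. No such convergence is assumed here.

On $\mathbb R_+=[0,\infty)$, let $d\mu_\alpha=x^{2\alpha+1}dx/(2^\alpha\Gamma(\alpha+1))$. The Fourier–Bessel transform is

$$
\mathcal Ff(\lambda)=\int_0^\infty f(x)\,j_\alpha(\lambda x)\,d\mu_\alpha(x).
$$

By Plancherel's theorem (see [12, Chapter 5]), it extends from $L^1\cap L^2$ to an operator on $L^2(\mathbb R_+,d\mu_\alpha)$ satisfying

$$
\|\mathcal Ff\|=\|f\|,\qquad \mathcal F\mathcal Ff=f. \tag{6}
$$

For any positive continuous function $w$ on $(0,\infty)$, define

$$
\mathcal H_w=\Big\{g\in L^2(\mathbb R_+,d\mu_\alpha):\ \|g\|_w^2:=\int_0^\infty\frac{|\mathcal Fg|^2}{w}\,d\mu_\alpha<\infty\Big\}. \tag{7}
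$$

The space $\mathcal H_{K(\phi)}=L_{K(\phi)}^{1/2}(L^2)$ of [7] is the case $w=\mathcal F\phi$, where $\phi\in L^1(\mathbb R_+,d\mu_\alpha)$ and $\mathcal F\phi>0$. This $w$ is continuous by dominated convergence, since $|j_\alpha|\le1$. The remaining conditions of [7, Assumption 1] will not be needed.

**Lemma 1.** *For $u\ge0$:*

*(i) $ue^{-u}\le 1/e$;*

*(ii) $ue^{-u}\le 1-e^{-u}\le\min(1,u)$.*

The two theorems use only part (i).

## 3. The Upper Bound for Fourier–Bessel Series

Let $I_h(f,\gamma)$ be the quantity (1) for $\mathcal H_h$. For $f\in L^2_\alpha$ and $t\ge0$, the semigroup, the modulus and the $K$-functional of [7] are

$$
T_h(t)f=\sum_{i\ge1}e^{-t/\sqrt{h_i}}\,a_i(f)\,\varphi_i,\qquad \omega_h(f,t)=\|f-T_h(t)f\|,
$$

$$
D_h(f,t)=\inf_{g\in\mathcal H_h}\big(\|f-g\|+t\|g\|_h\big).
$$

The first statement gives explicit constants in [7, Proposition 1]. It is included for completeness and is not used in the proof of the theorem.

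**Proposition 1.** *For $f\in L^2_\alpha$ and $t>0$,*

$$
\omega_h(f,t)\le D_h(f,t)\le2\,\omega_h(f,t).
$$

**Theorem 1.** *Let $h$ be any positive sequence, $f\in L^2_\alpha$ and $\gamma>0$. Then $I_h(f,\gamma)\le\omega_h(f,t)$ for every $t\ge\|f\|/(e\gamma)$. In particular,*

$$
I_h(f,\gamma)\le\omega_h\Big(f,\frac{\|f\|}{\gamma}\Big). \tag{8}
$$

The Bessel operator $l_\alpha=\frac{d^2}{dx^2}+\frac{2\alpha+1}{x}\frac{d}{dx}$ satisfies $-l_\alpha j_\alpha(\lambda\,\cdot)=\lambda^2j_\alpha(\lambda\,\cdot)$, and functions of $-l_\alpha$ are understood as the corresponding multipliers. The choice $h_i=\lambda_i^{-2}$ gives [7, Corollary 2] with constant $1$.

**Corollary 1.** *For $f\in L^2_\alpha$, $\gamma>0$ and $t=\|f\|/\gamma$,*

$$
\inf_{\|(-l_\alpha)^{1/2}g\|\le\gamma}\|f-g\|\le\Big\|f-\sum_{i\ge1}e^{-t\lambda_i}a_i(f)\varphi_i\Big\|.
$$

## 4. The Upper Bound for the Fourier–Bessel Transform

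Let $I_w(f,\gamma)$ be the quantity (1) for $\mathcal H_w$. For $f\in L^2(\mathbb R_+,d\mu_\alpha)$ and $t\ge0$, put

$$
T_w(t)f=\mathcal F\big(e^{-t/\sqrt w}\,\mathcal Ff\big),\qquad \omega_w(f,t)=\|f-T_w(t)f\|,
$$

$$
D_w(f,t)=\inf_{g\in\mathcal H_w}\big(\|f-g\|+t\|g\|_w\big).
$$

For $w=\mathcal F\phi$ these are the objects of [7, Section 4]. Again, the theorem does not depend on the proposition.

**Proposition 2.** *For $f\in L^2(\mathbb R_+,d\mu_\alpha)$ and $t>0$,*

$$
\omega_w(f,t)\le D_w(f,t)\le2\,\omega_w(f,t).
$$

**Theorem 2.** *Let $w$ be any positive continuous function on $(0,\infty)$, $f\in L^2(\mathbb R_+,d\mu_\alpha)$ and $\gamma>0$. Then $I_w(f,\gamma)\le\omega_w(f,t)$ for every $t\ge\|f\|/(e\gamma)$. In particular,*

$$
I_w(f,\gamma)\le\omega_w\Big(f,\frac{\|f\|}{\gamma}\Big). \tag{9}
$$

Write $P_tf=\mathcal F(e^{-t\lambda}\mathcal Ff)$ and $W_tf=\mathcal F(e^{-t\lambda^2}\mathcal Ff)$. These are the Bessel convolutions of $f$ with the Poisson and Gauss kernels. The choices $w=\lambda^{-2}$ and $w=\lambda^{-4}$ give [7, Corollaries 4 and 6] with constant $1$.

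**Corollary 2.** *For $f\in L^2(\mathbb R_+,d\mu_\alpha)$, $\gamma>0$ and $t=\|f\|/\gamma$,*

$$
\inf_{\|(-l_\alpha)^{1/2}g\|\le\gamma}\|f-g\|\le\|f-P_tf\|,\qquad
\inf_{\|l_\alpha g\|\le\gamma}\|f-g\|\le\|f-W_tf\|.
$$

## 5. Proofs

**Proof of Lemma 1.** In $1+s\le e^s$, take $s=u-1$ for (i), and $s=u$ and $s=-u$ for (ii). The bound $1-e^{-u}\le1$ is clear. $\square$

**Proof of Proposition 1.** Apply Lemma 1(ii) with $u=t/\sqrt{h_i}$ to each coefficient. By (4) and (5), for $f\in L^2_\alpha$ and $g\in\mathcal H_h$,

$$
t\|T_h(t)f\|_h\le\omega_h(f,t)\le\|f\|,\qquad \omega_h(g,t)\le t\|g\|_h. \tag{10}
$$

The choice $g=T_h(t)f$ therefore gives $D_h(f,t)\le2\omega_h(f,t)$. Conversely, every $g\in\mathcal H_h$ satisfies

$$
\omega_h(f,t)\le\omega_h(f-g,t)+\omega_h(g,t)\le\|f-g\|+t\|g\|_h.\qquad\square
$$

**Proof of Theorem 1.** If $f=0$, both sides vanish. Otherwise $t>0$. Put $g=T_h(t)f$. By Lemma 1(i) and (4),

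$$
\|g\|_h^2=\frac1{t^2}\sum_{i\ge1}\Big(\frac{t}{\sqrt{h_i}}\,e^{-t/\sqrt{h_i}}\Big)^2a_i(f)^2\le\frac{\|f\|^2}{e^2t^2}\le\gamma^2 .
$$

Hence $I_h(f,\gamma)\le\|f-g\|=\omega_h(f,t)$. $\square$

**Proof of Proposition 2.** Lemma 1(ii) with $u=t/\sqrt{w(\lambda)}$, together with (6) and (7), gives (10) with $w$ in place of $h$. The two bounds follow from (10) exactly as in Proposition 1. $\square$

**Proof of Theorem 2.** As before, we may assume $f\ne0$, so that $t>0$. Put $g=T_w(t)f$. By Lemma 1(i) and (6),

$$
\|g\|_w^2=\frac1{t^2}\int_0^\infty\Big(\frac{t}{\sqrt w}\,e^{-t/\sqrt w}\Big)^2|\mathcal Ff|^2\,d\mu_\alpha\le\frac{\|f\|^2}{e^2t^2}\le\gamma^2 .
$$

Hence $I_w(f,\gamma)\le\|f-g\|=\omega_w(f,t)$. $\square$

## 6. Further Discussions

**Comparison with the earlier proof.** In each setting, the argument of [7] has four parts:

1. a computation of the generator of the semigroup, followed by the smoothing estimate;
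2. an appeal to [8, Theorem 5.1], which gives $D\le C\omega$;
3. an estimate of the error of a spectral truncation by $D$;
4. an estimate of the RKHS norm of that truncation.

The proofs of Theorems 1 and 2 keep only the smoothing estimate, proved in one displayed line. The proof in [7] is the only earlier proof of these theorems that I know. I have not had access to the texts of the related papers [5,6].

Without the truncation, there is also no need for the level-set condition [7, (30)]. As printed, that condition requires the sets $\{\mathcal F\phi\le1/\mu\}$ to be bounded. This is incompatible with $\mathcal F\phi\in L^1$, so the opposite inequality was presumably intended. Theorem 2 needs neither version.

**Sharpness.** Assume $\inf h_i=0$ or $\inf w=0$, respectively, as is the case for the kernels of [7]. Suppose that $C,c,\gamma_0>0$ are such that

$$
I(f,\gamma)\le C\,\omega(f,c/\gamma)\qquad\text{whenever }\|f\|=1\text{ and }\gamma\ge\gamma_0 .
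$$

Then $C\ge1$, and $C=1$ forces $c\ge1/e$.

To see this for series, fix $u>1$, choose $i$ with $\gamma:=1/(u\sqrt{h_i})\ge\gamma_0$, and take $f=\varphi_i$. If $\|g\|_h\le\gamma$, then $\|f-g\|\ge1-a_i(g)\ge1-\gamma\sqrt{h_i}$. Also $\omega_h(f,c/\gamma)=1-e^{-cu}$. Therefore

$$
1-\frac1u\le C\,(1-e^{-cu}),\qquad u>1. \tag{11}
$$

For transforms, choose $\xi>0$ with $\gamma:=1/(u\sqrt{w(\xi)})\ge\gamma_0$. Take $f$ of norm $1$ with $\mathcal Ff$ supported in a compact interval $J\subset(0,\infty)$ around $\xi$. If $\|g\|_w\le\gamma$, the Cauchy–Schwarz inequality gives

$$
\|f-g\|\ge1-\langle f,g\rangle\ge1-\gamma\max_J\sqrt w .
$$

Moreover $\omega_w(f,c/\gamma)\le\max_J\big(1-e^{-c/(\gamma\sqrt w)}\big)$. Shrinking $J$ to $\xi$ yields (11) again.

Letting $u\to\infty$ in (11) gives $C\ge1$. Taking $C=1$ and $u=e$ gives $c\ge1/e$.

**Moduli of higher order.** The discussion in [7] ends by asking for a Jackson inequality with moduli of higher order. The same argument gives one. In either setting, let $\omega_r(f,t)=\|(\mathrm{Id}-T(t))^rf\|$ for an integer $r\ge1$. Use the Boolean sum

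$$
g=f-(\mathrm{Id}-T(t))^rf,
$$

a standard device (see, for example, [13]). With $u$ as in Section 5, its multiplier is $1-(1-e^{-u})^r$, which lies between $0$ and $re^{-u}$ by Bernoulli's inequality. Thus $\|g\|_{\mathcal H}\le r\|f\|/(et)$ for $t>0$, and

$$
I(f,\gamma)\le\omega_r\Big(f,\frac{r\|f\|}{e\gamma}\Big),\qquad \gamma>0 .
$$

## Appendix A

The transform space is identified in [7] with the space (7). Some definitions there also ask that $g$ be even and smooth, or an even Schwartz function, and that the inversion formula hold pointwise. The following routine density statement shows that these requirements change neither $I_w$ nor $D_w$. The results of Section 4 therefore hold under each of these conventions.

**Proposition A1.** *Let $V=\mathcal F\big(C_c^\infty(0,\infty)\big)$. Every element of $V$ is an even Schwartz function, belongs to $\mathcal H_w$, and satisfies the inversion formula pointwise. For every $g\in\mathcal H_w$ there are $g_n\in V$ with $\|g_n\|_w=\|g\|_w$ and $\|g_n-g\|\to0$.*

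**Proof.** Let $v=\mathcal F\psi$ with $\psi\in C_c^\infty(0,\infty)$. By (6), $\mathcal Fv=\psi$. This gives $v\in\mathcal H_w$ and the pointwise inversion formula. Since $j_\alpha$ is even, entire and bounded on $\mathbb R$, the function $v$ is even, smooth and bounded.

We have

$$
x\,\partial_x j_\alpha(\lambda x)=\lambda\,\partial_\lambda j_\alpha(\lambda x),\qquad x^2j_\alpha(\lambda x)=-l_\alpha j_\alpha(\lambda x),
$$

where $l_\alpha$ acts in the variable $\lambda$. Integration by parts in $\lambda$ shows that $xv'$ and $x^2v$ again belong to $V$. Consequently $x^{2m+k}v^{(k)}$ is bounded for all integers $m,k\ge0$, so $v$ is a Schwartz function.

Now let $g\in\mathcal H_w$. We may assume $g\neq0$. The measure $(1+1/w)\,d\mu_\alpha$ is finite on compact subsets of $(0,\infty)$, so $C_c^\infty(0,\infty)$ is dense in its $L^2$ space. Choose $\psi_n\in C_c^\infty(0,\infty)$ converging to $\mathcal Fg$ in that space, and put $v_n=\mathcal F\psi_n$. By (6) and (7),

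$$
\|v_n-g\|^2+\|v_n-g\|_w^2\to0 .
$$

For large $n$, the functions $g_n=(\|g\|_w/\|v_n\|_w)\,v_n$ are defined and have the required properties. $\square$
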